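# When Is a Min-LQG Agent a Random Utility Maximizer? Nested Logit Limits and Decoy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Min-LQG game, each agent steers a noisy linear system toward one of finitely many destinations. The best response is known explicitly when the control cost is matched to the noise. We ask which static discrete choice models such an agent generates, with or without matching. For a fixed initial state, a fixed mean trajectory and nondegenerate noise, the answer is governed by a ratio $\theta\in[0,1]$ that equals one exactly in the matched case. Every Min-LQG choice model is a limit of multilevel nested logit models with scales in an explicit interval. The converse holds in dimension at least three, if an alternative may consist of several destinations. The agent maximizes a random utility if and only if $\theta=1$. Otherwise, a new destination can raise the probability of an old one, and the supremum of this increase lies between $\frac12\big(\frac{1-\theta}{1+\theta}\big)^2$ and $\big(\frac{1-\theta}{1+\theta}\big)^2$. A probability $\lambda$ can rise to at most $\lambda^\theta$, and the exponent is optimal. For an underactuated agent, one new destination can move a probability from nearly zero to nearly one. The effect also occurs at symmetric mean field equilibria, for every social weight, when identical agents start at the origin in dimension at least three.

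## I. Introduction

Classical discrete choice theory assumes that an individual draws a random utility for each alternative and selects the largest [2]. A testable consequence is *regularity*: enlarging the menu cannot make an existing alternative more likely [3]. Human subjects violate regularity in the presence of suitable decoys [4].

Salhab, Malhamé and Le Ny [1] introduced the Min-LQG game, in which an agent chooses by moving to a destination under noise and social pressure. They assume that $BR^{-1}B'$ is proportional to the noise covariance, which is the matching condition of path integral control [5]. They then solve the agent's problem and interpret its feedback as a logit choice revised at each instant. The condition is automatic in dimension one. In higher dimension it is restrictive, and it excludes every agent with fewer inputs than states. Later work treats symmetry breaking in the scalar binary game [6] and social optima in a variant with congestion [7].

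This paper asks whether the logit analogy is a property of the agent's observable behavior. Is a Min-LQG agent a random utility maximizer across menus? If not, what is it, and how much can a decoy change its choice?

The answer involves nested logit models. These are random utility models when their scales increase from the root to the leaves [8]. With scales in the opposite order they can violate regularity [9], [10], as can models of rational inattention [11]. To our knowledge, such models have not been identified with the choices of a controlled diffusion, and the depth-independent bounds below are new for nested logit models as well.

### A. Methodology and Contributions of This Paper

Section II presents the model. Section III identifies, for state dimension at least three, the closure of the set of Min-LQG choice models. Section IV shows that matching, which serves in [1] to linearize a partial differential equation, is equivalent to random utility maximization. It also determines the largest decoy effect within a factor of two. Section V returns to the game, and Section VI concludes. Proofs are in the appendices.

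Several tools are borrowed. Log-sum-exp solutions of matched Hamilton–Jacobi equations appear in [12]. Successive Hopf–Cole steps with different parameters are familiar from the Parisi equation [13], and their convergence follows the usual pattern for monotone schemes [14]. Our random utility uses de Haan's Poisson representation [15], which Dagsvik [16] applied to choice theory. One estimate is a variant of Wielandt's inequality [17].

### B. Notation

A prime denotes transposition, $|x|$ is the Euclidean norm, $\|x\|_Q^2=\frac12x'Qx$, and $y_+=\max(y,0)$. For $\eta>0$ we write
$$a\oplus_\eta b=\eta^{-1}\log\big(e^{\eta a}+e^{\eta b}\big).$$

## II. Mathematical Model

The generic agent has state $x\in\mathbb R^n$ and dynamics
$$dx=(Ax+Bu)\,dt+\sigma\,dw,\qquad x(0)=x_0,\tag{1}$$
where $w$ is a standard Brownian motion, $\sigma$ is invertible and $B\ne0$. Controls are progressively measurable, with $\mathbb E\int_0^T|u|^2dt<\infty$. We fix $T>0$, $Q\succeq0$, $R\succ0$, $M\succ0$, $x_0\in\mathbb R^n$ and a continuous mean trajectory $\bar x$. Only the destinations will vary.

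A *menu* is a family $(\mathcal P_1,\dots,\mathcal P_l)$ of disjoint finite subsets of $\mathbb R^n$, not all empty. Alternative $j$ can be obtained at any destination in $\mathcal P_j$, and it carries a bonus $r_j$. The *surplus* of the menu is
$$G(r)=-\inf_u\mathbb E\Big[\int_0^T\big(\|x-\bar x\|_Q^2+\|u\|_R^2\big)dt+\min_j\min_{p\in\mathcal P_j}\big(\|x(T)-p\|_M^2-r_j\big)\Big].\tag{2}$$
The problem of [1] has $r=0$ and one destination per alternative. Let $\lambda_j(r)$ be the probability that, under the optimal control, the final minimum is attained in $\mathcal P_j$.

**Lemma 1.** *The optimal control exists and is unique, and ties have probability zero. The function $G$ is convex and continuously differentiable, with $\nabla G=(\lambda_1,\dots,\lambda_l)$. As $r_j\to-\infty$, it converges to the surplus of the menu without $\mathcal P_j$, provided some destination remains.*

For $r=0$ and a finite set of destinations $\mathcal P$, let $V(\mathcal P)$ be the optimal cost. Let $\lambda(\mathcal A\,|\,\mathcal P)$ be the probability of choosing a destination in $\mathcal A\subset\mathcal P$.

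Put $S=BR^{-1}B'$ and $H=\sigma^{-1}S(\sigma^{-1})'$. Denote the smallest and largest eigenvalues of $H$ by $\eta_-$ and $\eta_+$, and define
$$\theta=\eta_-/\eta_+,\qquad I=[\eta_-,\eta_+]\setminus\{0\}.$$
The matching condition $S=\eta\sigma\sigma'$, which is Assumption 1 of [1], means $\theta=1$. The agent is *underactuated*, that is, $\operatorname{rank}B<n$, exactly when $\theta=0$.

## III. The Choice Models Generated by a Min-LQG Agent

**Definition 1.** The class $\mathcal N$ is the smallest class of functions on $\mathbb R^l$ that contains the *leaves* $r\mapsto\max_{j\in J}(r_j+c_j)$, for nonempty $J\subset\{1,\dots,l\}$ and real $c_j$, and is closed under $\oplus_\eta$ for every $\eta\in I$.

An element of $\mathcal N$ is the surplus of a nested logit tree. An alternative may appear in several nests, and the scales need not be ordered along the branches.

**Theorem 2.** *The following statements hold.*

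1. *Every surplus (2) is a uniform limit on $\mathbb R^l$ of elements of $\mathcal N$.*
2. *If $n\ge3$, every $\Phi\in\mathcal N$ is, up to additive constants, a uniform limit of surpluses (2).*
3. *If $\theta<1$, which requires only $n\ge2$, then for $\eta\in I\setminus\{\eta_+\}$ and $h_1,h_3\in\mathbb R$ the function*
$$\Phi(r)=r_2\oplus_{\eta_+}\big((r_1+h_1)\oplus_\eta(r_3+h_3)\big)\tag{3}$$
*is such a limit with one destination per alternative.*

Thus, for $n\ge3$, the closure of the set of surpluses modulo constants depends on the data only through $\eta_-$ and $\eta_+$.

The converse statements rest on the following mechanism. When two groups of destinations are far apart, the agent decides between them by a logit rule. The scale of that rule is the ratio of control authority to noise in the direction separating the groups. Separating subgroups in a different direction produces a nest with a different scale. Lemma 1 and Theorem 2 are proved in Appendix A.

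## IV. Random Utility and the Size of the Decoy Effect

**Theorem 3.** *The following statements are equivalent.*

1. *$BR^{-1}B'=\eta\sigma\sigma'$ for some $\eta>0$.*
2. *There are random variables $\nu(p)$, $p\in\mathbb R^n$, such that for every finite $\mathcal P$ and every $p\in\mathcal P$, $\lambda(\{p\}|\mathcal P)$ is the probability that $p$ is the unique maximizer of $\nu$ on $\mathcal P$.*
3. *$\lambda(\{p_1\}|\{p_1,p_2,p_3\})\le\lambda(\{p_1\}|\{p_1,p_2\})$ for all distinct $p_1,p_2,p_3$.*
4. *Destinations have diminishing returns: for each $p$, the saving $V(\mathcal P)-V(\mathcal P\cup\{p\})$ is nonincreasing in the nonempty finite set $\mathcal P$.*

To quantify the failure of regularity, consider finite sets $\emptyset\ne\mathcal A\subsetneq\mathcal P\subsetneq\hat{\mathcal P}$, and write
$$\lambda=\lambda(\mathcal A|\mathcal P),\quad\hat\lambda=\lambda(\mathcal A|\hat{\mathcal P}),\quad\Delta=V(\mathcal P)-V(\hat{\mathcal P}),\quad D_\theta=\Big(\frac{1-\theta}{1+\theta}\Big)^2.$$

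**Theorem 4.** *For all such sets,*
$$\hat\lambda\le e^{-\eta_-\Delta}\lambda^\theta\tag{4}$$
*and*
$$\hat\lambda-\lambda\le D_\theta.\tag{5}$$

Neither bound involves the dimension or the number of destinations. The next result shows that a single decoy already comes close to both.

**Theorem 5.** *Suppose $\theta<1$, and take $\mathcal A=\{p_1\}$, $\mathcal P=\{p_1,p_2\}$ and $\hat{\mathcal P}=\{p_1,p_2,p_3\}$.*

1. *The three points can be chosen so that $\hat\lambda-\lambda>D_\theta/2$.*
2. *If $\theta>0$, then for each $\lambda_0\in(0,1)$ there is a sequence of triples along which $\lambda\to\lambda_0$ and the ratio of the two sides of (4) tends to one. Along another sequence, $\lambda\to0$ and $\hat\lambda/\lambda^\theta\to1/2$.*
3. *If $\theta=0$, then for every $\epsilon>0$ the points can be chosen so that $\lambda<\epsilon$ and $\hat\lambda>1-\epsilon$.*

In the last case the decoy reverses the decision, although it is itself chosen with probability below $\epsilon$. The constructions use widely separated destinations. Theorems 3–5 are proved in Appendix B.

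## V. Decoy Effects at Mean Field Equilibria

Consider a continuum of identical agents starting at $x_0$. A trajectory $\bar x$ is an *equilibrium* for a menu if the best response to it satisfies $\mathbb Ex(t)=\bar x(t)$ for all $t$. When $Q=0$, the best response does not depend on $\bar x$, so Theorems 3–5 describe the population shares at the unique equilibrium. Decoy effects also occur for arbitrary social weights.

**Theorem 6.** *Let $n\ge3$, $x_0=0$, $\theta<1$ and $Q\succeq0$. There are points $p_1,p_2,p_3$ such that $\bar x\equiv0$ is an equilibrium for both $\{\pm p_1,\pm p_2\}$ and $\{\pm p_1,\pm p_2,\pm p_3\}$, and the share of $\{\pm p_1\}$ at this equilibrium is larger in the second menu by more than $D_\theta/2$. If $\theta=0$, the two shares can be made arbitrarily close to $0$ and $1$, respectively.*

The proof is in Appendix B.

**Remark 1.** For a common $\bar x$, the bounds $\hat\lambda\le\lambda^\theta$ and (5) survive averaging over any initial distribution, by Jensen's inequality. They do not cover the additional herding effect that arises when a new menu changes $\bar x$. The equilibria in Theorem 6 are not claimed to be unique.

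As an illustration, take a planar robot with $Q=0$, $B=\sigma=I_2$ and $R=\operatorname{diag}(1,1/\theta)$. The table gives the limiting equilibrium shares for the triples constructed in Theorem 5, computed from (13) below.

| $\theta$ | share without decoy | share with decoy | bound $D_\theta$ on the increase |
|---|---|---|---|
| 1/2 | 0.100 | 0.167 | 0.111 |
| 1/4 | 0.107 | 0.335 | 0.360 |
| 1/10 | 0.069 | 0.557 | 0.669 |
| 1/100 | 0.010 | 0.903 | 0.961 |

## VI. Conclusion

For a given initial state and mean trajectory, a Min-LQG agent maximizes a random utility exactly when its control cost is matched to its noise. In general its choices are limits of nested logit choices with unordered scales, and one eigenvalue ratio controls its exposure to decoys. We leave open the factor of two between Theorems 4 and 5, and the full description of the attainable models in the plane.

## Appendix A

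This appendix reduces the agent's problem to a simpler one and proves the results of Sections II and III.

### Reduction of the Control Problem

Let $V_0=V(\{0\})$, and let $u^0(t,x)=-R^{-1}B'(\Pi(t)x+\beta(t))$ be the LQG feedback for the single destination $0$. Let $\alpha(t,s)$ be the transition matrix of $A-S\Pi(t)$. The substitution $v=u-u^0(t,x)$ is a bijection of admissible controls. Under it, $x(T)=z_0+Z(T)$, where
$$z_0=\alpha(T,0)x_0-\int_0^T\alpha(T,t)S\beta(t)\,dt,\qquad Z(t)=\int_0^t\alpha(T,s)(Bv\,ds+\sigma\,dw).$$
Completing squares, the expected running cost plus $\mathbb E\|x(T)\|_M^2$ equals $V_0+\mathbb E\int_0^T\|v\|_R^2dt$. Hence
$$G(r)+V_0=\sup_v\mathbb E\Big[g(Z(T))-\int_0^T\|v\|_R^2dt\Big],\tag{6}$$
with $g(z)=\max_j\max_{p\in\mathcal P_j}\big(p'M(z_0+z)-\|p\|_M^2+r_j\big)$.

Define
$$a_t=\alpha(T,t)\sigma\sigma'\alpha(T,t)',\qquad S_t=\alpha(T,t)S\alpha(T,t)',\qquad\Gamma_t=\int_0^tS_s\,ds.$$
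The Hamilton–Jacobi–Bellman equation of (6) is
$$\mathcal HU:=\partial_tU+\tfrac12\operatorname{Tr}(a_t\nabla^2U)+\tfrac12\nabla U'S_t\nabla U=0,\qquad U(T,\cdot)=g.\tag{7}$$

**Lemma 7.** *Let $g$ be any $L$-Lipschitz function. Equation (7) has a continuous solution, smooth for $t<T$, with $|\nabla U|\le L$ and $|U(t,\cdot)-g|\le C\sqrt{T-t}$. Each derivative of positive order is bounded on $[0,T-\epsilon]\times\mathbb R^n$. These bounds depend on $g$ only through $L$. Classical subsolutions and supersolutions with bounded gradients obey the comparison principle. The supremum in (6) is $U(0,0)$, attained only by the bounded feedback $v_*=R^{-1}B'\alpha(T,t)'\nabla U$.*

*Proof.* The difference of a supersolution and a subsolution with bounded gradients satisfies a linear parabolic inequality with bounded drift. This gives comparison.

For existence, truncate the quadratic term smoothly outside $|\nabla U|\le L+1$, so that it is bounded and globally Lipschitz. Duhamel's formula is then a contraction for $\nabla U$ in the supremum norm on time intervals of a fixed small length. Comparing the solution with its spatial translates gives $|\nabla U|\le L$, so the truncation is inactive. Duhamel's formula gives the square root estimate. Interior parabolic estimates [18], applied to $U$ minus its value at the center of each cylinder, give the derivative bounds.

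Finally, by Itô's formula, $U(0,0)$ exceeds the payoff of $v$ by $\mathbb E\int_0^T\|v-v_*(t,Z)\|_R^2dt$. ∎

### Proof of Lemma 1

Lemma 7 gives the optimal control. Its drift is bounded uniformly in $r$, so by Girsanov's theorem the law of $Z(T)$ is equivalent to Lebesgue measure. Ties lie on finitely many hyperplanes and therefore have probability zero.

The surplus is a supremum of convex functions of $r$. Keeping the control and the final choice fixed while varying $r$ shows that $(\lambda_j(r))_j$ is a subgradient. If $r^k\to r$, the solutions of (7) converge uniformly, and their gradients converge pointwise for $t<T$ by the derivative bounds. By Girsanov's theorem and dominated convergence, the optimal laws converge in total variation. The subgradient is thus continuous in $r$, so $G$ is $C^1$.

As $r_j\to-\infty$, $g$ decreases to the reward of the smaller menu. The optimal $|Z(T)|$ is bounded by a constant plus the norm of a fixed Gaussian vector. Dominated convergence gives the last claim. ∎

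### Configurations

A *configuration* $\mathsf c$ is a nonempty finite family of slopes $\xi_i\in\mathbb R^n$, heights $h_i\in\mathbb R$ and labels $j_i\in\{1,\dots,l\}$. Define $G_{\mathsf c}(r)=U(0,0)$, where $U$ solves (7) with
$$g(z)=\max_i\big(\xi_i'z-\tfrac12\xi_i'\Gamma_T\xi_i+h_i+r_{j_i}\big).$$
We use three facts.

**(a) Continuity.** $G_{\mathsf c}$ depends continuously on the slopes and heights, uniformly in $r$. Indeed, a small perturbation changes $g$ by at most $\epsilon(1+|z|)$, and $\mathbb E|Z(T)|$ is bounded under the optimal controls.

**(b) Translation invariance.** Adding a vector $\zeta$ to all slopes replaces $U$ by
$$\zeta'z-\tfrac12\zeta'\Gamma_t\zeta+U(t,z-\Gamma_t\zeta),$$
as substitution in (7) shows. It therefore leaves $G_{\mathsf c}$ unchanged.

**(c) Menus.** By (6), a menu satisfies $G+V_0=G_{\mathsf c}$ for the slopes $\xi=Mp$ and the heights
$$h_*(\xi)=z_0'\xi-\tfrac12\xi'K\xi,\qquad K=M^{-1}-\Gamma_T.$$
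Moreover $K\succ0$. To see this, apply the same reduction without noise, with $x_0=0$, $\bar x=0$ and one destination $p\ne0$. The minimal cost is attained and equals $\frac12\xi'K\xi$. It cannot vanish, since that would require both $u=0$ and $x(T)=p$.

For $e\neq0$, put $\eta(e)=e'S_0e/e'a_0e$. This is the Rayleigh quotient of $H$ at $\sigma'\alpha(T,0)'e$, so its range is $[\eta_-,\eta_+]$.

**Lemma 8.** *Suppose $\eta=\eta(e)>0$. Let $\mathsf c_1,\mathsf c_2$ have slopes of norm at most $L$. Let $\mathsf c$ be their union after adding $\tau e$ to the slopes of $\mathsf c_2$. Then, as $\tau\to\infty$,*
$$G_{\mathsf c}-\big(G_{\mathsf c_1}\oplus_\eta G_{\mathsf c_2}\big)\to0,$$
*uniformly in $r$ and in such $\mathsf c_1,\mathsf c_2$.*

*Proof.* Let $U_1$, $U_2$ and $U$ correspond to $\mathsf c_1$, the translated $\mathsf c_2$ and $\mathsf c$. Set $\delta=U_2-U_1$. By (b), $|\nabla\delta-\tau e|\le2L$. For a smooth function $\varphi(t,y)$, the equations for $U_1$ and $U_2$ give
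$$\mathcal H\big(U_1+\varphi(t,\delta)\big)=\varphi_t+\tfrac12(\nabla\delta'a_t\nabla\delta)\varphi_{yy}-\tfrac12(\nabla\delta'S_t\nabla\delta)\varphi_y(1-\varphi_y).\tag{8}$$

Fix $\epsilon\in(0,1)$ and put $a=e'a_0e$. There is $t_1\in(0,T)$ such that, for large $\tau$ and $t\le t_1$, the two quadratic forms in (8) are within factors $1\pm\epsilon$ of $a\tau^2$ and $\eta a\tau^2$. The first is at most $C^2\tau^2$ at all times.

Let $X$ be a standard normal variable. On $[t_1,T]$, set $\varphi^+(t,y)=\mathbb E(y+C\tau\sqrt{T-t}\,X)_+$. This function is convex in $y$ with slope in $[0,1]$, so (8) is nonpositive. Also set $\varphi^-(t_1,y)=y_+$. By comparison, and since $U\ge\max(U_1,U_2)$,
$$U_1+\varphi^-(t,\delta)\le U\le U_1+\varphi^+(t,\delta)\tag{9}$$
at $t=t_1$.

For $t<t_1$, put $\tilde\eta=\eta\frac{1\mp\epsilon}{1\pm\epsilon}$ and $d=(1\pm\epsilon)a\tau^2(t_1-t)$, and define
$$e^{\tilde\eta\varphi^\pm(t,y)}=\mathbb E\,e^{\tilde\eta\varphi^\pm(t_1,Y)},\qquad Y=y-\tilde\eta d/2+\sqrt d\,X.$$
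These functions are convex in $y$, have slopes in $[0,1]$, and solve
$$\varphi_t+\tfrac12(1\pm\epsilon)a\tau^2\varphi_{yy}-\tfrac12(1\mp\epsilon)\eta a\tau^2\varphi_y(1-\varphi_y)=0.$$
By (8) and comparison, (9) holds at $t=0$.

It remains to compute the limit of $\varphi^\pm(0,y)$, for which $d$ is a positive multiple of $\tau^2$. The function $\chi(y)=\varphi^\pm(t_1,y)-y_+$ satisfies
$$0\le\chi(y)\le C_1\tau\exp\big(-y^2/(2C_1^2\tau^2)\big).$$
With $\tilde Y=Y+\tilde\eta d$, a Gaussian change of measure gives
$$e^{\tilde\eta\varphi^\pm(0,y)}=\mathbb E\big[e^{\tilde\eta\chi(Y)};Y<0\big]+e^{\tilde\eta y}\,\mathbb E\big[e^{\tilde\eta\chi(\tilde Y)};\tilde Y>0\big].$$
Fix $y$. Outside an event of probability $O(e^{-c\tau^2})$, we have $Y<-\tilde\eta d/4$ and $\tilde Y>\tilde\eta d/4$, and there $\chi$ tends to zero uniformly. On the exceptional event the integrands are at most $e^{\tilde\eta C_1\tau}$. Both expectations therefore tend to one, and $\varphi^\pm(0,y)\to0\oplus_{\tilde\eta}y$.

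The convergence is uniform in $y$. Indeed, $\varphi^\pm(0,y)-y_+$ is nonnegative and monotone on each half-line, and its limit is continuous and vanishes at infinity. Finally, $\oplus_{\tilde\eta}$ and $\oplus_\eta$ differ by at most $|\tilde\eta^{-1}-\eta^{-1}|\log2$. Letting $\epsilon\to0$ in (9) proves the lemma. ∎

**Lemma 9.** *If the slopes of $\mathsf c$ are affinely independent, then $G_{\mathsf c}$ is the surplus of a menu, up to a constant. If they lie in a hyperplane $\omega^\perp$, then $G_{\mathsf c}$ is a uniform limit of surpluses, up to constants. In both cases there is one destination per slope.*

*Proof.* We have
$$h_*(\zeta+y)=h_*(\zeta)+(z_0-K\zeta)'y-\tfrac12y'Ky.$$
In the first case, since $K$ is invertible, we can choose $\zeta$ so that $h_*(\zeta+\xi_i)-h_i$ does not depend on $i$. Now apply (b) and (c).

In the second case, by (a), we may assume that the slopes are distinct. Take $|\omega|=1$ and
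$$\zeta=K^{-1}(z_0-\tau\omega),\qquad y_i=\xi_i+\tau^{-1}\big(h_i+\tfrac12\xi_i'K\xi_i\big)\omega.\tag{10}$$
As $\tau\to\infty$, we have $y_i\to\xi_i$ and $h_*(\zeta+y_i)-h_*(\zeta)\to h_i$. Facts (a)–(c) give the result for the destinations $M^{-1}(\zeta+y_i)$. ∎

### Proof of Theorem 2

*Part 1.* Let $f_1,\dots,f_n$ be orthonormal eigenvectors of $H$, with eigenvalues $\eta_i$, and put $d_i(t)=\alpha(T,t)\sigma f_i$. Then $a_t=\sum_id_id_i'$ and $S_t=\sum_i\eta_id_id_i'$.

Divide $[0,T-\epsilon]$ into steps of length $\kappa$. Set $\tilde\eta_i=\eta_i$ if $\eta_i>0$, and $\tilde\eta_i=\sqrt\kappa$ otherwise. For small $\kappa$, all $\tilde\eta_i$ belong to $I$. Define
$$(\mathcal T_{i,t}f)(z)=\big(f(z+\sqrt\kappa d_i)\oplus_{\tilde\eta_i}f(z-\sqrt\kappa d_i)\big)-\tilde\eta_i^{-1}\log2.$$
These operators are monotone and commute with the addition of constants, so they are nonexpansive in the supremum norm. If $f$ has bounded derivatives of orders one to three, Taylor's formula gives
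$$\mathcal T_{i,t}f=f+\tfrac\kappa2\big(d_i'\nabla^2f\,d_i+\eta_i(d_i'\nabla f)^2\big)+O(\kappa^{3/2}).$$
For Lipschitz $\psi$, monotonicity also gives $\mathcal T_{i,t}(f+\kappa\psi)=\mathcal T_{i,t}f+\kappa\psi+O(\kappa^{3/2})$. By (7) and Lemma 7,
$$\mathcal T_{1,t}\cdots\mathcal T_{n,t}U(t,\cdot)=U(t-\kappa,\cdot)+O_\epsilon(\kappa^{3/2}).$$

Apply all the steps to $g$ in place of $U(T-\epsilon,\cdot)$, and evaluate at $z=0$. The result differs from $G(r)+V_0$ by at most $C\sqrt\epsilon+C_\epsilon\sqrt\kappa$. This is uniform in $r$, because $g$ has a Lipschitz constant independent of $r$. For fixed $z$, the function $r\mapsto g(z)$ is a leaf. Since $\mathcal N$ is stable under adding constants, the result belongs to $\mathcal N$.

*Part 2.* As $n\ge3$, some hyperplane $\omega^\perp$ contains both a minimizer and a maximizer of $\eta(\cdot)$. By connectedness, every $\eta\in I$ equals $\eta(e)$ for some $e\in\omega^\perp$. A leaf is $G_{\mathsf c}$ for a configuration with all slopes zero. By Lemma 8 and induction on the tree, every $\Phi\in\mathcal N$ is a uniform limit of functions $G_{\mathsf c}$ with slopes in $\omega^\perp$. Lemma 9 completes the argument.

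*Part 3.* Choose $e$ and $e_+$ with $\eta(e)=\eta$ and $\eta(e_+)=\eta_+$. They are not parallel. Two applications of Lemma 8 approximate (3) by configurations with slopes $\xi_2=0$, $\xi_1=\tau_2e_+$ and $\xi_3=\tau_2e_++\tau_1e$, where $\tau_2\to\infty$ first and then $\tau_1\to\infty$. These slopes are affinely independent, so Lemma 9 applies. ∎

## Appendix B

This appendix proves the results of Sections IV and V. We use the following fact [19, Theorem 24.5]. If finite convex functions converge pointwise to a function differentiable at $r$, then their subgradients at $r$ converge to its gradient. Uniform convergence on $\mathbb R^l$ is preserved when some $r_j$ are sent to $-\infty$. By Lemma 1, the approximations in Theorem 2 therefore carry over to the choice probabilities and cost differences of all submenus.

### Proof of Theorem 4

Every Voronoi cell has positive probability, so $0<\lambda<1$ and $\Delta>0$. Both bounds are trivial for $\theta=0$. Assume $\theta>0$, and consider the menu $(\mathcal A,\ \mathcal P\setminus\mathcal A,\ \hat{\mathcal P}\setminus\mathcal P)$. The old and new choices correspond to $r=(0,0,-\infty)$ and $r=0$.

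*Step 1: reduction to affine leaves.* Approximate $G$ by the trees in the proof of Theorem 2, whose leaves are $\max_{j\le3}(r_j+c_j)$. Selecting a maximizer at each leaf and applying the chain rule gives a subgradient of such a tree.

At each leaf, let $j\in\{1,2\}$ maximize $c_j$. If $c_3\le c_j$, replace the leaf by $r_j+c_j$. Otherwise replace it by $(r_j+c_j)\oplus_{\eta_+}(r_3+c)$, where $c_j\oplus_{\eta_+}c=c_3$.

This leaves the values of all original nodes unchanged at both $(0,0,-\infty)$ and $0$. It therefore preserves the old probabilities and the surplus difference, and it can only increase the new probability of alternative 1. So it suffices to prove (4) and (5) for a tree $\Phi$ with leaves $r_j+c$. For a sufficiently good approximation, all three labels occur.

*Step 2: a Hessian bound.* Let $\mu=\nabla\Phi$ and $C=\operatorname{diag}\mu-\mu\mu'$. We claim that
$$\eta_-C\preceq\nabla^2\Phi\preceq\eta_+C.\tag{11}$$
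At a leaf, both matrices vanish. For $\Phi=\Phi_1\oplus_\eta\Phi_2$, put $\pi=e^{\eta(\Phi_1-\Phi)}$ and $d=\nabla\Phi_1-\nabla\Phi_2$. Then
$$\begin{aligned}\nabla^2\Phi&=\pi\nabla^2\Phi_1+(1-\pi)\nabla^2\Phi_2+\eta\,\pi(1-\pi)dd',\\ C&=\pi C_1+(1-\pi)C_2+\pi(1-\pi)dd'.\end{aligned}$$
Induction proves (11).

*Step 3: proof of (4).* Fix $r_2=0$ and $r_3\in\{0,-\infty\}$. As $r_1\to\infty$, we have $\mu_1\to1$, and $\Phi-r_1$ tends to a constant $c_*$ that is the same in both cases. By (11), $\partial_1\log\mu_1$ lies between $\eta_-(1-\mu_1)$ and $\eta_+(1-\mu_1)$. Since $\partial_1(\Phi-r_1)=-(1-\mu_1)$, integration over $r_1\ge0$ gives
$$\eta_-(\Phi-c_*)\le-\log\mu_1\le\eta_+(\Phi-c_*)\quad\text{at }r_1=0.$$
Use the left inequality for the new menu and the right one for the old menu. This yields $-\log\hat\lambda\ge\eta_-\Delta-\theta\log\lambda$.

*Step 4: proof of (5).* Fix $r_1=r_2=0$ and let $r_3$ increase from $-\infty$ to $0$. Put
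$$q=\mu_3,\qquad\rho=\frac{\mu_1}{1-q},\qquad x=(1-\rho,-\rho,0)',\qquad y=(0,0,1)'.$$
Then $x'Cy=0$, $x'Cx=(1-q)\rho(1-\rho)$ and $y'Cy=q(1-q)$. With a dot denoting $d/dr_3$,
$$\dot q=y'\nabla^2\Phi\,y>0,\qquad(1-q)\dot\rho=x'\nabla^2\Phi\,y.$$

Normalize $x$ and $y$ for the form $C$, and let $E$ be the $2\times2$ matrix of $\nabla^2\Phi$ in this basis. By (11), its spectrum lies in $[\eta_-,\eta_+]$. The $(2,2)$ entry of $(E-\eta_-I_2)(\eta_+I_2-E)\succeq0$ gives
$$E_{12}^2\le(E_{22}-\eta_-)(\eta_+-E_{22})\le\gamma^2E_{22}^2,\qquad\gamma=\frac{1-\theta}{2\sqrt\theta}.$$
Consequently,
$$|\dot\rho|\le\gamma\,\frac{\sqrt{\rho(1-\rho)}}{\sqrt q\,(1-q)}\,\dot q.$$

Write $\rho=\sin^2\phi$ and $q=\tanh^2s$. The last inequality becomes $|\dot\phi|\le\gamma\dot s$. Initially $s=0$ and $\rho=\lambda=\sin^2\phi_0$. At $r_3=0$ we thus have
$$\hat\lambda-\lambda=\frac{\sin^2(\phi_0+\psi)}{\cosh^2s}-\sin^2\phi_0,\qquad|\psi|\le\gamma s.$$

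The right side is a quadratic form in $(\cos\phi_0,\sin\phi_0)$, with trace $-\tanh^2s$ and determinant $-\sin^2\psi/\cosh^2s$. It is at most its largest eigenvalue $\Lambda\ge0$, which satisfies
$$\Lambda^2+\Lambda(1+\Lambda)\sinh^2s=\sin^2\psi.$$
The left side increases with $\Lambda\geq0$. Since $D_\theta=\gamma^2(1-D_\theta)$, its value at $D_\theta$ is
$$D_\theta^2+(1-D_\theta^2)\gamma^2\sinh^2s.$$
This is a convex combination of $1$ and $\gamma^2\sinh^2s$, both of which are at least $\sin^2\psi$. Hence $\Lambda\le D_\theta$. ∎

### Proof of Theorem 5

By Part 3 of Theorem 2, it suffices to compute with (3). Put
$$\vartheta=\eta/\eta_+,\qquad y=e^{\eta_+h_1},\qquad b=\big(1+e^{\eta(h_3-h_1)}\big)^{1/\vartheta}.$$
Here $y>0$ and $b>1$ are arbitrary, and
$$\lambda=\frac y{1+y},\qquad\hat\lambda=b^{-\vartheta}\frac{yb}{1+yb},\qquad e^{\eta_+\Delta}=\frac{1+yb}{1+y}.\tag{12}$$

For Part 2, take $\vartheta=\theta$. With $y$ fixed and $b\to\infty$, (12) gives $\hat\lambda e^{\eta_-\Delta}\to\lambda^\theta$. With $yb=1$ and $y\to0$, it gives $\hat\lambda/\lambda^\theta\to1/2$.

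Next choose $b=(1+1/\vartheta)^2$ and $yb=(1-\vartheta)/\vartheta$. Then
$$\lambda=\frac{\vartheta(1-\vartheta)}{1+3\vartheta},\qquad\hat\lambda=(1-\vartheta)\Big(\frac\vartheta{1+\vartheta}\Big)^{2\vartheta}.\tag{13}$$
If $\theta=0$, letting $\vartheta\to0$ proves Part 3, and also Part 1 in that case.

If $\theta>0$, take $\vartheta=\theta$. The inequality $\hat\lambda-\lambda>D_\theta/2$ is equivalent to
$$F:=\theta^{2\theta}(1+\theta)^{2-2\theta}>\frac{1+4\theta+\theta^2+2\theta^3}{2(1+3\theta)}.$$
We have $\log\theta\ge-(1-\theta)/\sqrt\theta$. Also, $\sqrt\theta-\log(1+\theta)$ increases on $[0,1]$ to $1-\log2<5/16$. Hence $\log F\ge-\frac58(1-\theta)$. The bound $e^{-t}\ge(2-t)/(2+t)$ for $t\geq0$ now gives $F\ge(11+5\theta)/(21-5\theta)$. Finally,
$$2(1+3\theta)(11+5\theta)-(21-5\theta)(1+4\theta+\theta^2+2\theta^3)=(1-\theta)(1-2\theta+27\theta^2-10\theta^3),$$
which is positive on $(0,1)$. ∎

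### Proof of Theorem 3

Assume statement 1. Then $e^{\eta U}$ solves a linear heat equation, as in [1]. Let $P_0$ be the centered Gaussian law with covariance $\int_0^Ta_t\,dt$, and put $Y_p(z)=p'M(z_0+z)-\|p\|_M^2$. With one alternative per destination,
$$G(r)+V_0=\frac1\eta\log\int\exp\Big(\eta\max_{p\in\mathcal P}(Y_p+r_p)\Big)dP_0.$$
Let $Y=\max_{p\in\mathcal P}Y_p$. Differentiating at $r=0$ gives
$$\lambda(\{p\}|\mathcal P)=\frac{\int e^{\eta Y}1_{\{Y_p=Y\}}\,dP_0}{\int e^{\eta Y}dP_0}.\tag{14}$$

Take a Poisson process $(s_k,X_k)$ on $\mathbb R\times\mathbb R^n$ with intensity $e^{-s}ds\otimes P_0$, and define
$$\nu(p)=\sup_k\big(s_k/\eta+Y_p(X_k)\big).$$
This definition does not involve the menu. For a given $\mathcal P$, the points $(s_k+\eta Y(X_k),X_k)$ form a Poisson process with intensity $e^{-s}ds\otimes e^{\eta Y}P_0$. It has a unique highest point, whose mark has law proportional to $e^{\eta Y}P_0$. The maximizer of $\nu$ on $\mathcal P$ is the maximizer of $Y_p$ at that mark. Thus (14) proves statement 2.

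The height of the highest point is $\log\int e^{\eta Y}dP_0$ plus a standard Gumbel variable. Therefore $-V(\mathcal P)$ equals $\mathbb E\max_{\mathcal P}\nu$ up to a constant independent of $\mathcal P$. The saving from adding $p$ is $\mathbb E(\nu(p)-\max_{\mathcal P}\nu)_+$, which proves statement 4. Clearly statement 2 implies statement 3.

Now suppose $\theta<1$. Theorem 5 contradicts statement 3. To contradict statement 4, take $h_1=h_3$ in (3), and use the notation of (12). Adding alternative 3 to $\{2\}$ saves $\eta_+^{-1}\log(1+y)$. Adding it to $\{1,2\}$ saves
$$\frac1{\eta_+}\log\frac{1+2^{1/\vartheta}y}{1+y}.$$
The second saving is strictly larger when $0<y<2^{1/\vartheta}-2$. By Theorem 2, the strict inequality holds for some triple of destinations. ∎

### Proof of Theorem 6

Take $\bar x\equiv0$. For a symmetric menu, the control problem is invariant under $(x,u,w)\mapsto(-x,-u,-w)$. By uniqueness, the optimal state has a symmetric law, so $\bar x\equiv0$ is an equilibrium. Also $z_0=0$, so $h_*$ is even.

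Choose a function (3) that gives the required strict inequalities, as in the proof of Theorem 5. Choose a hyperplane $\omega^\perp$ containing directions with its two scales. The set of $\omega$ with $S_0K^{-1}\omega=0$ is a proper subspace. After an arbitrarily small change of $\omega$ and of the two scales, we may therefore assume that $e=K^{-1}\omega$ satisfies $\eta(e)>0$. By Lemma 8, some configuration $\mathsf c$ with three distinct slopes in $\omega^\perp$ still satisfies the strict inequalities.

Realize $\mathsf c$ by (10), and call the resulting configuration $\mathsf c_\tau$. Its slopes are $-\tau e+y_i$, with $y_i$ bounded. Its mirror image has slopes $\tau e-y_i$, the same heights and labels, and by symmetry the same surplus. Their union is the configuration of a symmetric menu.

By (b) and the uniformity in Lemma 8, the union has surplus
$$G_{\mathsf c_\tau}+\eta(e)^{-1}\log2+o(1),$$
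uniformly in $r$. Up to constants, this converges to $G_{\mathsf c}$. The strict inequalities therefore hold for the symmetric menus when $\tau$ is large. ∎
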